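\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\un}{\mathrm{unif}}

\begin{document}

\title{Coded Power Control: What the Past States Are Worth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larrousse and Lasaulce reduced the limiting performance of coded power control (CPC) to a convex program. In their model, one decision-maker (DM~1) knows an i.i.d.\ state sequence in advance. The other (DM~2) monitors DM~1 through a noisy channel and learns each state once its stage is over. Under perfect monitoring, this knowledge of the past states is known to be superfluous. We determine how far it can be dispensed with under noisy monitoring. Let each past state reach DM~2 independently with probability $\beta$. For nonnegative payoffs and a monitoring channel whose only input is the action of DM~1, the best average payoff is at least $1/(2-\beta)$ times the value of the convex program, and an example shows that this constant is exact. We then prove, for every $\beta<1$ and under the exponential time hypothesis, that no polynomial-time algorithm approximates the best payoff of a general finite problem within a constant factor smaller than $2-\beta$. The convex program thus ceases to be exact but remains an optimal approximation algorithm. Finally, we treat on--off power control. For every $\beta<1$ and every informative monitoring channel with positive entries, we construct a three-state interference channel on which coding beats the semi-coordinated policy if all past states are reported, and gains exactly nothing if they are reported with probability $\beta$.
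\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that two decision-makers (DMs) share a payoff, that only the first one knows the coming states of the system, and that its actions are its only means of informing the second one. Every action then has two jobs: it must suit the current state, and it must carry a message. In coded power control (CPC), the DMs are transmitters (Txs), the actions are power levels, and the state is the vector of channel gains. Gossner, Hern\'andez and Neyman \cite{GHN} solved this problem when DM~2 sees all past actions and states. Larrousse and Lasaulce \cite{LL} allowed the actions to be monitored through a noisy channel, and showed that the optimal payoff is still the value of a small convex program. They kept the assumption that DM~2 learns every past state. This assumption is expensive in power control (PC), since it requires the global channel state to be reported after every time-slot. One may hope to remove it, because past states are independent of future ones and because Cuff and Zhao \cite{CZ} proved that they are worth nothing under perfect monitoring.

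The closest earlier results under noisy monitoring are the coding theorem of Larrousse, Lasaulce and Bloch \cite{LLB} and the matching converse of Larrousse, Lasaulce and Wigger \cite{LLW}. Together they describe what can be achieved without the past states, through a formula of Gel'fand--Pinsker type. That formula involves an auxiliary variable, whose alphabet had to be restricted in the numerical study of \cite{LLW}. It does not tell us how far the payoff can fall below the value found in \cite{LL}, nor whether some other tractable program gives the right value. To our knowledge neither question has been answered.

We answer both, for every probability $\beta$ with which a past state is reported. With nonnegative payoffs, the worst-case loss is exactly a factor $2-\beta$ (Theorem~\ref{thm:gap}). Under the exponential time hypothesis (ETH), which says that 3-SAT has no subexponential-time algorithm, no polynomial-time method has a better worst-case factor than the program of \cite{LL} (Theorem~\ref{thm:hard}). These two results concern general decision problems. In the sum-rate PC problem itself, losing an arbitrarily small fraction of the reports can remove the whole gain of coding (Theorem~\ref{thm:pc}).

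Our first two theorems have the same form as the result of Barman and Fawzi \cite{BF}, who showed that a linear program is an optimal approximation for one-shot channel coding. Several of our ingredients are borrowed. The extremal example adapts the finite-field fading dirty paper channel, on which a state known only to the encoder is almost useless; see Yao and Jafar \cite{YJ}. We analyze it by the collision count behind the leftover hash lemma \cite{ILL} and the planar Kakeya bound \cite{Wolff}. The hardness proof starts from a theorem of Dinur and Manurangsi \cite{DM} and uses the conditioning argument known from correlation rounding \cite{RT}. The PC example draws on memories with stuck cells \cite{HE} and on capacity per unit cost \cite{Verdu}.

\section{Problem statement}
\label{sec:problem}

A \emph{problem} consists of finite alphabets $\mc X_0,\mc X_1,\mc X_2,\mc Y$, a state distribution $\rho$ on $\mc X_0$, a memoryless monitoring channel $\Gamma(y|x_1)$, and a stage payoff $w(x_0,x_1,x_2)\geq0$. The states $X_{0,1},\dots,X_{0,T}$ are i.i.d.\ with distribution $\rho$. After stage $i$, DM~2 observes
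\[
O_i=(Y_i,\widetilde X_i).
\]
Here $Y_i$ is the output of $\Gamma$ on input $X_{1,i}$. The report $\widetilde X_i$ equals $X_{0,i}$ with probability $\beta\in[0,1]$ and is an erasure symbol otherwise. Erasures are independent of each other, of the states and of the channel noise. The strategies are mappings
\begin{equation}
\label{eq:strategies}
\sigma_i:\mc X_0^T\to\mc X_1,\qquad \tau_i:\mc O^{i-1}\to\mc X_2,\qquad 1\leq i\leq T,
\end{equation}
where $\mc O$ is the alphabet of $O_i$. Since the payoff is common, randomized strategies would do no better.

\begin{definition}[Value]
The value $V_\beta$ is the supremum of $\frac1T\sum_{i=1}^T\E\,w(X_{0,i},X_{1,i},X_{2,i})$ over all $T$ and all strategies.
\end{definition}

Strategies can be concatenated, so $V_\beta$ is also the limit of the optimal $T$-stage payoff. The model of \cite{LL} is the case $\beta=1$, and \cite[Theorem~1]{LL} gives the convex program
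\begin{equation}
\label{eq:program}
V_1=\max\big\{\E_Q[w]\ :\ I_Q(X_0;X_2)\leq I_Q(X_1;Y|X_0,X_2)\big\},
\end{equation}
where $Q$ ranges over distributions of the form $\rho(x_0)Q(x_1,x_2|x_0)\Gamma(y|x_1)$.

We also use the following coding theorem, which is \cite[Theorem~5]{LLB} (the direct part of \cite[Theorem~1]{LLW}) applied to the observation $O$. Let $U$ be a finite random variable, and let $(U,X_0,X_1,X_2,O)$ have a distribution $\rho(x_0)P(u,x_1,x_2|x_0)P(o|x_0,x_1)$ whose last factor is the observation channel described above. Then
\begin{equation}
\label{eq:coding}
I(X_0;X_2)<I(U;O|X_2)-I(U;X_0|X_2)\quad\Longrightarrow\quad V_\beta\geq\E[w].
\end{equation}

\section{Main analytical results}
\label{sec:main}

Notation: logarithms are natural, $D(\cdot\|\cdot)$ is the relative entropy, $\un$ is the uniform distribution on the alphabet in question, and $[k]=\{1,\dots,k\}$. For every event $\mc E$ with $P'(\mc E)>0$, data processing gives
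\begin{equation}
\label{eq:event}
D(P\|P')\geq P(\mc E)\log\frac1{P'(\mc E)}-\log2,
\end{equation}
and the term $\log 2$ can be dropped when $P(\mc E)=1$.

\begin{thm}
\label{thm:gap}
For every problem and every $\beta\in[0,1]$,
\begin{equation}
\label{eq:sandwich}
\frac{V_1}{2-\beta}\leq V_\beta\leq V_1 .
\end{equation}
The factor $2-\beta$ cannot be reduced. For every prime $K$ there is a problem with payoffs in $\{0,1\}$ such that $V_1=1$ and, for all $\beta$,
\begin{equation}
\label{eq:lines}
V_\beta\leq\frac1{2-\beta}\Big(1+\frac{\log4}{\log K}\Big).
\end{equation}
\end{thm}

In the next theorem a problem is given by the full tables of $\rho$, $\Gamma$ and $w$, with rational entries. In particular, the alphabets are part of the input.

\begin{thm}
\label{thm:hard}
Assume ETH, and fix $\beta\in[0,1)$ and $\epsilon>0$. No polynomial-time algorithm, given a problem with payoffs in $\{0,1\}$, distinguishes between
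\[
V_\beta\geq1-\epsilon\qquad\text{and}\qquad V_\beta\leq\frac1{2-\beta}+\epsilon .
\]
Hence $V_\beta$ cannot be approximated in polynomial time within any constant factor smaller than $2-\beta$.
\end{thm}

\subsection{Proof of Theorem \ref{thm:gap}}

\emph{Converse part.} We first put the converse of \cite{LLW} into a form that separates reported stages from unreported ones. For a distribution $q$ on $\mc Y$ and a distribution $\pi$ of $(X_0,X_1)$, define
\[
G_q(\pi)=D(\pi_Y\|q)-D(\pi_{X_0}\|\rho),
\]
where $\pi_Y$ is the output distribution of $\Gamma$ on input $\pi_{X_1}$.

\begin{lem}
\label{lem:converse}
For every horizon and every pair of strategies there are finite random variables $(U,X_0,X_1,X_2,Y)$ with the following properties: $X_0\sim\rho$; $X_2$ is a function of $U$; given the other variables, $Y\sim\Gamma(\cdot|X_1)$; the average payoff equals $\E[w]$; and, for every $q$,
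\begin{equation}
\label{eq:converse}
0\leq\beta\big[I(X_1;Y|X_0,X_2)-I(X_0;X_2)\big]+(1-\beta)\,\E\,G_q(\pi^U),
\end{equation}
where $\pi^u$ is the distribution of $(X_0,X_1)$ given $U=u$.
\end{lem}

\begin{IEEEproof}
Let $F_i=(X_{0,i+1},\dots,X_{0,T})$ and $U_i=(O^{i-1},F_i)$. We have
\begin{align*}
I(F_i;O^i)-I(F_{i-1};O^{i-1})
&\stackrel{(a)}{=}I(F_i;O_i|O^{i-1})-I(X_{0,i};O^{i-1}|F_i)\\
&\stackrel{(b)}{\leq}H(O_i|X_{2,i})-H(O_i|U_i)-I(X_{0,i};U_i),
\end{align*}
where (a) is the chain rule, and (b) holds because $X_{2,i}$ is a function of $O^{i-1}$ and $X_{0,i}$ is independent of $F_i$. The left-hand sides sum to zero over $i\in[T]$. Take an independent uniform stage $J$, put $U=(U_J,J)$, and let $X_0,X_1,X_2,Y,O$ be the variables of stage $J$. Since $X_0$ is independent of $J$, we obtain
\[
I(X_0;U)\leq I(U;O|X_2)=\beta I(U;X_0,Y|X_2)+(1-\beta)I(U;Y|X_2).
\]
The equality uses the independence of the erasure at stage $J$ from $(U,X_0,Y)$. As $X_2$ is a function of $U$,
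\begin{align*}
I(U;X_0,Y|X_2)&\leq I(X_0;U)-I(X_0;X_2)+I(X_1;Y|X_0,X_2),\\
I(U;Y|X_2)&\leq I(U;Y)\leq\E\,D(\pi^U_Y\|q).
\end{align*}
Substituting these bounds and $I(X_0;U)=\E\,D(\pi^U_{X_0}\|\rho)$ gives (\ref{eq:converse}).
\end{IEEEproof}

Both theorems rely on one family of problems, which we call \emph{hashed problems}. Let $\F$ be the field with $K$ elements, $K$ prime. A hashed problem is specified by a set $\mc M\subseteq\F$ with $|\mc M|\geq2$, an integer $d\geq1$, a finite set $\mc S$ of \emph{tasks}, and a finite set $\mc A$ of \emph{moves}. Each move $a$ performs a task $s(a)\in\mc S$ and comes with a distribution $W_a$ on $\F^d$.
\begin{itemize}
\item The state $X_0=(S,M)$ is uniform on $\mc S\times\mc M$.
\item DM~1 plays $X_1=(A,M')\in\mc A\times\F$, and DM~2 plays $X_2\in\mc M$.
\item The payoff is $1$ if $s(A)=S$ and $X_2=M$, and is $0$ otherwise.
\item The monitoring channel draws $Z\sim W_A$ and an independent uniform vector $\Xi\in\F^d$. It outputs $Y=(\Xi,Y')$, where $Y'=\langle\Xi,Z\rangle+M'$.
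\end{itemize}
This channel depends on $X_1$ alone, as the model requires.

\begin{lem}
\label{lem:hash}
In a hashed problem, every distribution of $X_1$ satisfies
\[
D(P_Y\|\un)\leq\min\big\{\log K,\ \E\log\big(1+KP_Z(Z)\big)\big\}.
\]
\end{lem}

\begin{IEEEproof}
Since $\Xi$ is uniform, $D(P_Y\|\un)=\E\log\big(KP_{Y'|\Xi}(Y'|\Xi)\big)\leq\log K$. Let $(\bar Z,\bar M')$ be an independent copy of $(Z,M')$. For fixed $(z,m)$,
\[
\E\,P_{Y'|\Xi}\big(\langle\Xi,z\rangle+m\,\big|\,\Xi\big)=\Pr\big[\langle\Xi,\bar Z-z\rangle=m-\bar M'\big]\leq P_Z(z)+\frac1K,
\]
because $\langle\Xi,v\rangle$ is uniform for every $v\neq0$. Jensen's inequality, applied conditionally on $(Z,M')$, gives the second bound.
\end{IEEEproof}

\begin{lem}
\label{lem:value}
Suppose that, for some $\gamma\geq0$, every distribution of $X_1$ in a hashed problem satisfies
\begin{equation}
\label{eq:spread}
D(P_Y\|\un)\leq D(P_{s(A)}\|\un)+\gamma .
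\end{equation}
Then
\[
V_\beta\leq\frac{\log(2K)+\gamma}{\log|\mc M|+(1-\beta)\log K}.
\]
\end{lem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:converse} with $q=\un$, and put $v=\E[w]$. By Lemma~\ref{lem:hash}, every row of $\Gamma$ has divergence at most $\log K$ from $q$, so $I(X_1;Y|X_0,X_2)\leq\log K$. Inequality (\ref{eq:event}) for the event $\{X_2=M\}$ gives $I(X_0;X_2)\geq v\log|\mc M|-\log2$. The bracket in (\ref{eq:converse}) is therefore at most
\begin{equation}
\label{eq:reported}
\log(2K)-v\log|\mc M| .
\end{equation}

Now fix $U=u$, which fixes $X_2=x_2$. Write $\pi^u=v_u\pi^++(1-v_u)\pi^-$, where $v_u=\E[w|U=u]$, and $\pi^+$ and $\pi^-$ are $\pi^u$ conditioned on payoff $1$ and payoff $0$. Terms of weight zero are omitted below. By convexity and (\ref{eq:spread}),
\[
D(\pi^u_Y\|q)\leq v_u\big[D(\pi^+_{s(A)}\|\un)+\gamma\big]+(1-v_u)\log K .
\]
Conditioning on a binary variable raises the average divergence from a fixed distribution by at most $\log2$. Also, $M=x_2$ and $S=s(A)$ under $\pi^+$. Hence
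\[
D(\pi^u_{X_0}\|\rho)\geq v_uD(\pi^+_{X_0}\|\rho)-\log2=v_u\big[\log|\mc M|+D(\pi^+_{s(A)}\|\un)\big]-\log2 .
\]
Subtracting and averaging over $u$ yields
\begin{equation}
\label{eq:unreported}
\E\,G_q(\pi^U)\leq\log(2K)+\gamma-v\big(\log|\mc M|+\log K\big).
\end{equation}
Inserting (\ref{eq:reported}) and (\ref{eq:unreported}) into (\ref{eq:converse}) proves the lemma.
\end{IEEEproof}

To obtain (\ref{eq:lines}), take $d=1$, $\mc S=\mc A=\mc M=\F$, $s(a)=a$ and $Z=A$. In words, DM~1 chooses a line in the plane $\F^2$, the state prescribes its slope, and DM~2 sees one random point of the line.

When $\beta=1$, let DM~1 play $(S_i,M_{i+1})$ at each stage $i<T$. Once $S_i$ is reported, DM~2 computes $M_{i+1}=Y_i'-\Xi_iS_i$ and plays it at the next stage. Thus $V_1=1$. On the other hand, Lemma~\ref{lem:hash} and Jensen's inequality give
\[
D(P_Y\|\un)-D(P_A\|\un)\leq\E\log\Big(1+\frac1{KP_A(A)}\Big)\leq\log2 .
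\]
So (\ref{eq:spread}) holds with $\gamma=\log2$, and Lemma~\ref{lem:value} gives (\ref{eq:lines}).

\medskip
\emph{Implementability part.} We have $V_\beta\leq V_1$ because DM~2 can simulate the erasures. For the other inequality in (\ref{eq:sandwich}), let $Q$ attain (\ref{eq:program}), let $R=I_Q(X_0;X_2)$, and let $C$ be the capacity of $\Gamma$. Then
\[
R\leq I_Q(X_1;Y|X_0,X_2)\leq C .
\]
If $C=0$, then $X_2$ is independent of $X_0$ under $Q$. A constant action of DM~2, with DM~1 best responding, then achieves $V_1$.

Assume $C>0$ and fix $0<\alpha<1/(2-\beta)$. Add to $\mc X_2$ a duplicate $*$ of one of its actions, which does not change $V_\beta$. Mix the following two distributions.
\begin{itemize}
\item With probability $\alpha$, draw $(X_0,X_2)$ according to $Q$. Independently, draw a random map $U$ with $U(x_0,x_2)\sim Q(\cdot|x_0,x_2)$, that is, a Shannon strategy \cite{Shannon}. Put $X_1=U(X_0,X_2)$.
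\item With probability $1-\alpha$, put $X_2=*$ and draw $X_0\sim\rho$. Independently, draw $U=X_1$ from a capacity-achieving distribution.
\end{itemize}
Under the mixture, $I(X_0;X_2)=\alpha R$ and $I(U;X_0|X_2)=0$. Counting only the reported stages in the first component, we get
\[
I(U;O|X_2)\geq\alpha\beta I_Q(X_1;Y|X_0,X_2)+(1-\alpha)C\geq\alpha\beta R+(1-\alpha)C>\alpha R,
\]
since $1-\alpha>\alpha(1-\beta)$, $C\geq R$ and $C>0$. By (\ref{eq:coding}) and $w\geq0$, it follows that $V_\beta\geq\alpha V_1$. Letting $\alpha\to1/(2-\beta)$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:hard}}

A \emph{complete 2-CSP} has variables $1,\dots,k$, a finite alphabet $\Sigma$, and a set of allowed pairs of values for every pair of distinct variables. Its value, $\mathrm{val}$, is the largest fraction of these constraints satisfied by one assignment. Dinur and Manurangsi \cite[Theorem~1]{DM} proved that, under ETH and for every constant $r>0$, no polynomial-time algorithm distinguishes $\mathrm{val}=1$ from $\mathrm{val}<2^{(\log_2k)^{1/2+r}}/k$. Instances with bounded $k$ can be solved in polynomial time by exhaustive search. Taking $r=1/4$, we may therefore assume that $k$ exceeds any given constant and that the two cases are
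\begin{equation}
\label{eq:cases}
\text{(yes)}\quad\mathrm{val}=1,\qquad\qquad\text{(no)}\quad\mathrm{val}+\frac1k\leq k^{-1/2}.
\end{equation}

A \emph{literal} is a pair $z\in[k]\times\Sigma$, and $\iota(z)\in[k]$ denotes its variable. Two literals are \emph{compatible} if they have the same variable, or if they satisfy the constraint between their two variables. A tuple of literals is a \emph{clique} if its entries are pairwise compatible.

Fix an integer $L\geq5$, to be chosen in terms of $\epsilon$, and put
\[
t=56L^2,\qquad b=Lt .
\]
We assume $k\geq2^{56L}$, so that $2^b\leq k^{L^2}$. In the yes case, the $k$ literals of a satisfying assignment supply a clique over every tuple of variables. The key lemma says that in the no case even $k^L$ literals supply a clique over very few tuples.

\begin{lem}
\label{lem:list}
In the no case, let $B$ be a set of at most $k^L$ literals, and let
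\[
\mc G=\big\{(\iota(z_1),\dots,\iota(z_t))\ :\ (z_1,\dots,z_t)\in B^t\text{ is a clique}\big\}.
\]
Then $|\mc G|\leq k^{t-3L^2}$.
\end{lem}

\begin{IEEEproof}
Let $Z,Z'$ be random literals that have the same distribution $P$ and are always compatible. We first show that
\begin{equation}
\label{eq:pair}
I(Z;Z')+2\big[\log k-H(\iota(Z))\big]\geq\tfrac12\log k .
\end{equation}
Define $\nu(i,x)=P(x|i)/k$ on $[k]\times\Sigma$, choosing $P(\cdot|i)$ arbitrarily if $i$ has probability zero. Assign each variable $i$ an independent value drawn from $P(\cdot|i)$. The expected fraction of satisfied constraints is at most $\mathrm{val}$. Thus $\nu\otimes\nu$ gives the compatible pairs a mass of at most $\mathrm{val}+1/k\leq k^{-1/2}$. By (\ref{eq:event}), $D(P_{ZZ'}\|\nu\otimes\nu)\geq\frac12\log k$. This divergence is the left-hand side of (\ref{eq:pair}).

Suppose now that $\mc G$ is nonempty. Draw a uniform element of $\mc G$, and then a uniform clique $(Z_1,\dots,Z_t)\in B^t$ over it. The distribution of this clique is invariant under permutations of the coordinates. Therefore the numbers $h_j=H(Z_{j+1}|Z^j)$, where $Z^j=(Z_1,\dots,Z_j)$, satisfy
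\[
h_j-h_{j+1}=I(Z_{j+1};Z_{j+2}|Z^j).
\]
They are nonnegative, and $h_0\leq L\log k$. So for some $j$ with $0\leq j<4L$, this mutual information is at most $\frac14\log k$.

Given $Z^j$, the literals $Z_{j+1}$ and $Z_{j+2}$ have the same distribution and are compatible. Averaging (\ref{eq:pair}) over $Z^j$ gives $H(\iota(Z_{j+1})|Z^j)\leq\frac78\log k$. By symmetry the same holds for every coordinate after the $j$th. Consequently
\[
\log|\mc G|\leq H(Z^j)+\sum_{l=j+1}^tH(\iota(Z_l)|Z^j)\leq\Big(4L^2+\frac{7t}8\Big)\log k=(t-3L^2)\log k .
\]
\end{IEEEproof}

\emph{The reduction.} Choose a prime $K$ with $k^L/2<K\leq k^L$. Let $d\geq1$ be the least integer with $K^d\geq k|\Sigma|$, and identify the literals with distinct vectors of $\F^d$. Define a hashed problem as follows.
\begin{itemize}
\item The tasks are the tuples of variables, $\mc S=[k]^b$.
\item The moves are the cliques $a=(z_1,\dots,z_b)$, with $s(a)=(\iota(z_1),\dots,\iota(z_b))$.
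\item $W_a$ is the distribution of $z_j$ for a uniform index $j\in[b]$.
\item $\mc M$ is any subset of $\F$ with $\lfloor K/k^2\rfloor$ elements.
\end{itemize}
All tables have size $(k|\Sigma|)^{O(b)}$. Since $L$ is constant, they can be written in polynomial time.

\emph{Yes case.} Let $B^*$ be the set of the $k$ literals of a satisfying assignment. At stage $i$, DM~1 plays the move with entries in $B^*$ that performs $S_i$, together with $M'=M_{i+1}$ (any value if $i=T$). On seeing $(\Xi,Y')$, DM~2 computes the $k$ numbers
\[
Y'-\langle\Xi,z\rangle=M_{i+1}+\langle\Xi,Z-z\rangle,\qquad z\in B^*,
\]
and at the next stage plays one of them that lies in $\mc M$. The choice $z=Z$ gives $M_{i+1}$, and every other choice gives a uniform element of $\F$. So DM~2 errs with probability at most $k|\mc M|/K\leq1/k$. Hence
\begin{equation}
\label{eq:yes}
V_\beta\geq1-1/k .
\end{equation}

\emph{No case.} We show that (\ref{eq:spread}) holds with $\gamma=\log2+\frac2L\log K$. Take any distribution of $X_1$. By the first bound of Lemma~\ref{lem:hash}, we may assume $D(P_{s(A)}\|\un)\leq\log K$. The set $B=\{z:P_Z(z)>1/K\}$ consists of fewer than $K\leq k^L$ literals. The second bound of Lemma~\ref{lem:hash} gives
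\begin{equation}
\label{eq:heavy}
D(P_Y\|\un)\leq\log2+\Pr[Z\in B]\log K .
\end{equation}

Let $\mc E\subseteq[k]^b$ be the set of tasks performed by some move that has at least $t$ of its $b$ entries in $B$. Every such task has a subtuple of length $t$ in the set $\mc G$ of Lemma~\ref{lem:list}. By the union bound,
\[
\un(\mc E)\leq2^bk^{-3L^2}\leq k^{-2L^2}.
\]
Inequality (\ref{eq:event}) then gives
\[
\Pr[s(A)\in\mc E]\leq\frac{\log(2K)}{2L^2\log k}\leq\frac1L .
\]
For a move $a$ with $s(a)\notin\mc E$, we have $W_a(B)<t/b=1/L$. Thus $\Pr[Z\in B]\leq2/L$, and (\ref{eq:heavy}) proves (\ref{eq:spread}).

Finally, $|\mc M|\geq K/k^3$ and $\log4\leq\log k\leq(\log K)/(L-1)$. Lemma~\ref{lem:value} therefore gives
\begin{equation}
\label{eq:no}
V_\beta\leq\frac{1+3/(L-1)}{2-\beta-3/(L-1)} .
\end{equation}
For $L$ large enough in terms of $\epsilon$, the bounds (\ref{eq:yes}) and (\ref{eq:no}) imply the two cases of the theorem. An algorithm distinguishing them would distinguish the two cases of (\ref{eq:cases}). \hfill$\blacksquare$

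\subsection{Comments on Theorems \ref{thm:gap} and \ref{thm:hard}}
\label{sec:comments}

A past state does not help DM~2 to predict the next one. It helps DM~2 to decode, by revealing which part of the observed action was dictated by the payoff. In our examples, an unreported stage can earn a payoff or carry a message, but essentially cannot do both unless a hard constraint problem has a solution. If a fraction $v$ of the stages earn the payoff, the message then gets through on a fraction $1-v+\beta v$ of the stages. Each paying stage uses one message, so $v\leq1-v+\beta v$, which is the constant $1/(2-\beta)$. For $\beta=0$, the worst case allows nothing better than a signalling phase followed by an action phase of equal length.

The factor in Theorem~\ref{thm:hard} is attained, because (\ref{eq:program}) can be solved to any fixed relative accuracy in polynomial time. Indeed, $V_1\geq\max_{x_2}\E\max_{x_1}w(X_0,x_1,x_2)$, with equality if all rows of $\Gamma$ coincide. This bound is positive unless $V_1=0$, so exponentially small additive error suffices. If the rows differ, independent uniform actions satisfy the constraint strictly, with a margin at worst exponentially small in the input length by Pinsker's inequality. The constraint is convex \cite[Lemma~1]{LL}, so the ellipsoid method applies \cite{GLS}. By (\ref{eq:sandwich}), this approximates $V_\beta$ within every factor above $2-\beta$. Under ETH, no other information constraint that can be optimized in polynomial time has a smaller worst-case factor.

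Both negative results survive two changes of the information structure. First, the proof of Lemma~\ref{lem:converse} is unchanged if $\sigma_i$ also depends on $O^{i-1}$. So they hold even if DM~1 sees everything that DM~2 has seen and done. Second, the good strategies in both constructions use only the current state and the next one. So they also hold if DM~1 knows just one state in advance.

\section{Application to power control over interference channels}
\label{sec:application}

The problems above are abstract and have large alphabets. We now return to the two-user interference channel of \cite[Sec.~IV]{LL}, with an arbitrary joint distribution for the gains. The state is $x_0=(g_{11},g_{12},g_{21},g_{22})$. The noise variance and the maximal power are normalized to $1$, so that $x_1,x_2\in\{0,1\}$. The payoff is the sum-rate
\[
w(x_0,x_1,x_2)=\log\Big(1+\frac{g_{11}x_1}{1+g_{21}x_2}\Big)+\log\Big(1+\frac{g_{22}x_2}{1+g_{12}x_1}\Big).
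\]
In the semi-coordinated PC (SPC) policy of \cite{LL}, Tx~2 is always on and Tx~1 best responds. This policy uses no coding, and its payoff is $V_{\mathrm{SPC}}=\E\,\phi(X_0)$, where $\phi(x_0)=\max_{x_1}w(x_0,x_1,1)$. Write $\Gamma_0$ and $\Gamma_1$ for the two rows of $\Gamma$.

\begin{thm}
\label{thm:pc}
Let $\beta\in[0,1)$, and let $\Gamma_0\neq\Gamma_1$ have intersecting supports. If $\beta>0$, assume that the supports are equal. Then there is a distribution $\rho$ on three gain vectors for which
\[
V_\beta=V_{\mathrm{SPC}}<V_1 .
\]
\end{thm}

\begin{IEEEproof}
Put $d_{10}=D(\Gamma_1\|\Gamma_0)>0$ and $d^*=\max\{d_{10},D(\Gamma_0\|\Gamma_1)\}$. These are finite when $\beta>0$. When $\beta=0$, their products with $\beta$ are read as zero. Choose real numbers $\kappa$ and $\eta\in(1,2)$ such that
\[
\eta\beta d_{10}<\kappa<d_{10}.
\]
For a large number $N$, use the following three states. The last three columns give the payoff of $(x_1,x_2)$, and the pair $(0,0)$ always earns $0$.
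\[
\begin{array}{c|c|c|ccc}
\text{state}&\rho&(g_{11},g_{12},g_{21},g_{22})&(1,0)&(0,1)&(1,1)\\\hline
\mathsf a&1/2&(e-1,\ 0,\ 0,\ e-1)&1&1&2\\
\mathsf b&1/2-e^{-N}&(0,\ e,\ 0,\ e^2-1)&0&2&1\\
\mathsf c&e^{-N}&(e^2-1,\ g,\ g,\ e-1)&2&1&1-\kappa/N
\end{array}
\]
A suitable $g$ exists for $N>\kappa$, because the payoff of $(1,1)$ in state $\mathsf c$ decreases continuously from $3$ towards $0$ as $g$ grows. The SPC action $x^\dagger(x_0)$ of Tx~1 is $1$ in state $\mathsf a$ and $0$ in the other two states.

\emph{Coding helps when all states are reported.} Let $R_\delta$ be the mutual information across $\Gamma$ when the input equals $1$ with probability $\delta$. We have $R_\delta/\delta\geq D(\Gamma_1\|(1-\delta)\Gamma_0+\delta\Gamma_1)$, and the right-hand side tends to $d_{10}$ as $\delta\to0$. Fix $\delta$ with $R_\delta>\kappa\delta$, and put $\alpha=R_\delta/(N+2)$.

Let $Q$ follow SPC in states $\mathsf a$ and $\mathsf b$. In state $\mathsf c$, it plays $(1,0)$ with probability $\alpha$. Otherwise it plays $x_2=1$, with $x_1=1$ having probability $\delta$. With $h$ the binary entropy and since $R_\delta\leq1$,
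\begin{align*}
I_Q(X_0;X_2)=h(\alpha e^{-N})-e^{-N}h(\alpha)&\leq\alpha e^{-N}(N+1)\\
&\leq e^{-N}(1-\alpha)R_\delta=I_Q(X_1;Y|X_0,X_2).
\end{align*}
So $Q$ is feasible in (\ref{eq:program}), and for large $N$,
\[
V_1-V_{\mathrm{SPC}}\geq e^{-N}\Big(\frac{R_\delta}{N+2}-\frac{\kappa\delta}N\Big)>0 .
\]

\emph{A bound for unreported stages.} Let $q=(\Gamma_0+\Gamma_1)/2$. For a distribution $\pi$ of $(X_0,X_1)$, put $D_0=D(\pi_{X_0}\|\rho)$ and
\[
p=\pi[X_0=\mathsf c],\qquad\delta_1=\pi[X_0\neq\mathsf c,\ X_1\neq x^\dagger(X_0)],\qquad\delta_2=\pi[X_0=\mathsf c,\ X_1=1].
\]
We claim that there is a constant $c_1$, depending only on $\Gamma$, such that for large $N$ and all $\pi$,
\begin{equation}
\label{eq:stuck}
G_q(\pi)\leq2c_1\delta_1+c_1e^{1-N/2}\delta_2 .
\end{equation}

For $x\in[-1,1]$, let $\psi(x)$ be the divergence of $(\frac{1+x}2,\frac{1-x}2)$ from $(\frac12,\frac12)$. This function is even, increases in $|x|$, and is at most $x^2$. Put $\mu=2\pi[X_1=1]-1$ and $\mu'=2\pi[X_0=\mathsf a]-1$. Then $|\mu-\mu'|\leq2(\delta_1+\delta_2)$, and $\psi(\mu')\leq D_0$ by data processing.

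Let $\theta=\sum_y\min\{\Gamma_0(y),\Gamma_1(y)\}\in(0,1)$. The channel $\Gamma$ is a mixture in which, with probability $\theta$, the output ignores the input. Convexity and data processing give $D(\pi_Y\|q)\leq(1-\theta)\psi(\mu)$.

The ratio $\psi(x)/x^2$ extends to a positive continuous function on $[-1,1]$. So there is $\xi\in(0,1)$ with $\psi((1-\xi)x)\geq(1-\theta/2)\psi(x)$ for all $x$. If $|\mu-\mu'|\leq\xi|\mu|$, then
\[
(1-\theta)\psi(\mu)\leq(1-\theta/2)^2\psi(\mu)\leq(1-\theta/2)\psi(\mu').
\]
Otherwise $\psi(\mu)\leq\mu^2\leq c_1(\delta_1+\delta_2)^2$, where $c_1=4/\xi^2$. In both cases,
\[
G_q(\pi)\leq c_1(\delta_1+\delta_2)^2-\frac\theta2D_0\leq2c_1\delta_1+c_1p\,\delta_2-\frac\theta2D_0,
\]
where we used $\delta_1+\delta_2\leq1$ and $\delta_2\leq p$. If $p\leq e^{1-N/2}$, this gives (\ref{eq:stuck}). If $p>e^{1-N/2}$, then $D_0\geq p\log(pe^N)-p\geq pN/2$. For $N\geq4c_1/\theta$ the last two terms then have a nonpositive sum, and (\ref{eq:stuck}) holds again.

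\emph{Coding does not help at report probability $\beta$.} Take any strategies, apply Lemma~\ref{lem:converse}, and evaluate $p,\delta_1,\delta_2$ at $\pi^U$. We have
\begin{align*}
I(X_1;Y|X_0,X_2)&\leq\E\,D\big(\Gamma_{X_1}\|\Gamma_{x^\dagger(X_0)}\big)\leq\E[d^*\delta_1+d_{10}\delta_2],\\
I(X_0;X_2)&\geq\E\big[\mathbf 1_{\{X_2=0\}}(Np-\log2)\big].
\end{align*}
The second line is (\ref{eq:event}) for the distribution of $X_0$ given $X_2=0$. Likewise, $D(\pi_Y\|q)\leq\log2$ and (\ref{eq:event}) give $G_q(\pi)\leq\log4-Np$. Use this bound when $X_2=0$, and use (\ref{eq:stuck}) when $X_2=1$. Then (\ref{eq:converse}) implies $\E\,\Lambda(U)\geq0$, where
\[
\Lambda(u)=\begin{cases}
\beta d^*+\log4-Np&\text{if }x_2=0,\\
(\beta d^*+2c_1)\delta_1+(\beta d_{10}+c_1e^{1-N/2})\delta_2&\text{if }x_2=1,
\end{cases}
\]
and $x_2$ is the action determined by $u$.

Let $\Delta(u)=\E[w-\phi(X_0)\,|\,U=u]$ be the gain over SPC. If $x_2=0$, the table gives $\Delta(u)\leq2p-1$. Since $\eta<2$ and $p\leq1$,
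\[
N\Delta(u)+\eta\Lambda(u)\leq(1-\eta)N+\eta(\beta d^*+\log4).
\]
If $x_2=1$, the table gives $\Delta(u)=-\delta_1-\kappa\delta_2/N$, so
\[
N\Delta(u)+\eta\Lambda(u)=\big[\eta(\beta d^*+2c_1)-N\big]\delta_1+\big[\eta\beta d_{10}-\kappa+\eta c_1e^{1-N/2}\big]\delta_2 .
\]
Because $\eta>1$ and $\eta\beta d_{10}<\kappa$, both expressions are nonpositive once $N$ exceeds a threshold that does not depend on the strategies. Taking expectations gives $\E\,\Delta(U)\leq0$. Hence $V_\beta\leq V_{\mathrm{SPC}}$, and SPC attains this bound.
\end{IEEEproof}

Theorem~\ref{thm:pc} covers every binary symmetric channel with crossover probability in $(0,1/2)$, including the one used in \cite{LLW}. For $\beta=0$ its hypothesis is also necessary. If the rows have disjoint supports, monitoring is perfect and $V_0=V_1$ by \cite[Theorem~5.1]{CZ}. If the rows are equal, then $V_0=V_1$ by the case $C=0$ above. With two power levels, the past states can thus be dropped from \cite[Theorem~1]{LL} exactly when monitoring is perfect or useless. The gain $V_1-V_{\mathrm{SPC}}$ in our example is small, and we do not claim that the factor $2-\beta$ is approached by sum-rate problems.

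\section{Concluding remarks}
\label{sec:conclusion}

Noisy monitoring \cite{LL} and hidden past states \cite{CZ} each leave the coordination problem of \cite{GHN} with a simple convex solution. The two extensions cannot be combined in this form. For any report probability below one, the convex program overestimates the value by a factor of up to $2-\beta$, and under ETH no efficient method has a better worst-case factor. For CPC, this means that outdated channel state information can matter even when the fading is memoryless. The exact worst-case factor for a fixed number of power levels, and for the sum-rate payoff, remains to be found.

\end{document}
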